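# Kernel Density Estimation under a Density Cap: From Polynomial to Polylogarithmic Query Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian kernel density estimation asks for $F(q)=\frac1n\sum_i e^{-\|x_i-q\|^2/2}$ at a query $q\in\mathbb R^d$. The dynamic data structure of Liang, Song, Xu, Yin and Zhuo is initialized with one number $f_{\mathsf{KDE}}$ that must bound the density at whichever query an adversary picks. It answers queries of density comparable to $f_{\mathsf{KDE}}$ in time about $(1/f_{\mathsf{KDE}})^{1/4}$. We ask what such a global cap is worth.

We obtain query time $(1/f_{\mathsf{KDE}})^{\eta}$ in space $(1/f_{\mathsf{KDE}})^{O(\log(1/\eta))}$, so the query exponent falls exponentially in the space exponent. In particular, polylogarithmic query time is possible in space $(1/f_{\mathsf{KDE}})^{O(\log\log(1/f_{\mathsf{KDE}}))}$. The structure tolerates adaptive queries and updates. We also determine the price of querying far below the cap, with an unconditional lower bound for estimators that average independent trials. For such estimators, removing the cap turns the factor $\log(1/\eta)$ into $1/\eta$.

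## 1 Introduction

Kernel density estimation (KDE) is a basic primitive of statistics and machine learning. For a kernel $f$ and a dataset $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, the task is to approximate

$$F_X(q):=\frac1n\sum_{i=1}^n f(x_i,q)$$

at a query $q$. Unless stated otherwise, $f(x,q)=e^{-\|x-q\|^2/2}$. In high dimension, the known data structures answer queries of density at least $\tau$ in time polynomial in $1/\tau$.

Liang, Song, Xu, Yin and Zhuo [LSX+22] made one of these structures, due to [CKNS20], dynamic and robust. Their formulation supplies an upper bound $f_{\mathsf{KDE}}$ on the density at initialization, and their variance analysis covers queries with $f_{\mathsf{KDE}}/4\le F_X(q)\le f_{\mathsf{KDE}}$. In [CKNS20], this bound is a guess about a single query. Once it is fixed in advance and the adversary may pick any point, it says much more: $F_X\le f_{\mathsf{KDE}}$ on all of $\mathbb R^d$. We call this a *density cap*.

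However, the analysis in [LSX+22] uses the bound only at the query itself. This suggests a question.

> *Does a cap on the density at the points that are not queried help at the point that is?*

In this paper, we show that it gives an exponentially better trade-off between the space and query exponents. The expensive part of the trade-off is governed by the ratio between the cap and the queried density.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\mathrm{KL}$ for relative entropy in nats. Datasets are multisets. Algorithms run on a real RAM that can draw uniform and Gaussian numbers and evaluate $\lfloor\cdot\rfloor$, $\exp$, $\ln$ and $\Phi$. All hidden constants are absolute.

### 1.1 Related Work

**Efficient Kernel Density Estimation.** Hashing gives query time about $\tau^{-1/2}$ [CS17, BIW19]. Charikar, Kapralov, Nouri and Siminelakis [CKNS20] improve this to $\tau^{-1/4}$, and to $\tau^{-0.173}$ with data-dependent hashing, in space about $1/\tau$. A later manuscript [TS25] reports time about $\tau^{-0.05}$ in space about $\tau^{-4.15}$. Fourier methods [MSW26] take time $\widetilde O(d+(\epsilon\tau)^{-2})$ at our accuracy. None of these bounds needs or exploits a cap. Query time polylogarithmic in $1/\tau$ is known for kernels with polynomial tails [BCIS18], a class that excludes the Gaussian.

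**Adaptive Data Structures.** Dynamic KDE is studied in [LSX+22, LMS25], with exponent $1/4$ for the Gaussian. We obtain robustness by a net and a median as in [LSX+22], and we subsample the copies at query time as in [CN20].

**Borrowed Ideas.** Lee, Li, Musco, Phillips and Tai [LLM+21] use one mean-shift step to lift an approximate mode out of a random projection. Baraniuk et al. [BFN+17] obtain exponentially decaying error in one-bit compressed sensing by recentering the measurements. Our recentering step combines these two ideas, with the cap taking the place of sparsity. Our last step uses exponential weights related to positive random features [CLD+21]. The lower bound adapts the rectangle and hypercontractivity arguments for near neighbor search [AIP06, PTW10].

### 1.2 Problem Formulation

**Definition 1.1** (Dynamic KDE under a cap). Let $\epsilon\in(0,0.1)$ and $0<\tau\le f_{\mathsf{KDE}}\le1$. We are promised that $\sup_q F_X(q)\le f_{\mathsf{KDE}}$ at all times. The operations are:

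- **Initialize**$(X,\epsilon,\tau,f_{\mathsf{KDE}})$.
- **Update**$(z,i)$: set $x_i\gets z$.
- **Query**$(q)$: return a $(1\pm\epsilon)$-approximation of $\max\{F_X(q),\tau\}$.

The setting described above is $\tau=f_{\mathsf{KDE}}/4$. Taking $f_{\mathsf{KDE}}=1$ removes the promise. Throughout, we write

$$L:=\ln\frac1{\epsilon\tau},\qquad \Delta:=\ln\frac{f_{\mathsf{KDE}}}{\tau}.$$

The adversary sees the entire memory of the data structure, but not its future coin tosses.

### 1.3 Our Result

**Theorem 1.2** (Main result). Let $b\in[1,L]$, $\delta\in(0,1/2)$ and $T\ge 1$. Put

$$A:=L\ln\frac{2L}{b}+\frac{\Delta^2}{b}.$$

For some $S=e^{O(A)}d^2\log(ndT/\delta)$, there is a data structure for Definition 1.1 with the following costs:

- **Initialize** takes time and space $O(nd+S)$.
- **Update** takes amortized time $O(d+S/n)$.
- **Query** takes time $O(\epsilon^{-2}e^{b}\,dA\log(T/\delta))$.

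With probability $1-\delta$, all answers in an adaptive sequence of $T$ operations are correct.

For $\tau=f_{\mathsf{KDE}}/4$ we have $\Delta=\ln 4$. The choices $b=\eta L$ and $b=1$ then give the last two rows below. The table takes $\epsilon$ constant and omits lower-order factors, the dependence on $d$ and $\log(nT/\delta)$, and the storage of $X$.

| | Query time | Space |
|---|---|---|
| [LSX+22] | $\tau^{-1/4}$ | $n\tau^{-1/4}$ |
| [CKNS20], static | $\tau^{-0.173}$ | $\tau^{-1}$ |
| [TS25], static | $\tau^{-0.05}$ | $\tau^{-4.15}$ |
| Theorem 1.2, $\eta\in[1/L,1]$ | $\tau^{-\eta}$ | $\tau^{-O(\log(2/\eta))}$ |
| Theorem 1.2 | $\log\frac1\tau\cdot\log\log\frac1\tau$ | $\tau^{-O(\log\log(1/\tau))}$ |

Once $n\ge S$, the space is $O(nd)$ and updates take amortized time $O(d)$. Our constants are large. We claim no improvement at space near $1/\tau$, and for small $n$ our updates are slower than those of [LSX+22].

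The term $\Delta^2/b$ cannot be improved within the following model. Our query averages independent *trials*. Each trial sends $O(A)$ address bits to the memory and separates high from low density with advantage $\Omega(e^{-b})$. Section 6 defines trials in general.

**Theorem 1.3** (Lower bound). There is a constant $c>0$ such that the following holds whenever $1\le b\le c\Delta$ and $d\ge\Delta^3$. For a suitable $n$, every trial that has advantage $e^{-b}$ and receives at most $e^b$ bits must send at least $c\Delta^2/b$ bits.

Thus, for constant $\epsilon$ and $b=\eta L$ with $\eta$ small, trials need $\Omega(L/\eta)$ address bits without a cap. When $\tau=f_{\mathsf{KDE}}/4$, $O(L\log(1/\eta))$ bits suffice.

The upper bound extends to scale mixtures of Gaussians. By Schoenberg's theorem, these are exactly the continuous radial kernels with $f(x,x)=1$ that are positive semidefinite in every dimension.

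**Corollary 1.4.** Let $f(x,q)=\int_0^1e^{-s(v)\|x-q\|^2/2}\,dv$, where $s:(0,1)\to[0,\infty)$ is nondecreasing and can be evaluated. Then Theorem 1.2 holds for $f$, with $\Delta$ replaced by $\Delta+\ln(1/\epsilon)$ and all costs multiplied by $O((L/\epsilon)\log(L/\epsilon))$.

### 1.4 Technical Overview

**Density Cap.** Let $p$ weight each data point by its contribution to $F_X(q)$. Up to a Gaussian factor, the moment generating function of $p$ is the density at *other* points. The cap therefore makes $p$ subgaussian around $q$. Consequently, any distribution close to $p$ in relative entropy has its mean close to $q$.

**Recentering.** Suppose that the query knows a stored center within distance $\rho$. It describes its offset by $O(L)$ random signs. These are far too few to locate a point of $\mathbb R^d$, but they determine $p$ up to relative entropy a small multiple of $\rho^2$. Hence a precomputed mean-shift step gives a center within distance $\rho/2$. This continues until $\rho^2=O(\Delta+\sqrt{bL})$.

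**Exponential Weights.** A last sign code gives an unbiased estimator. Its relative second moment is essentially $\mathbb E e^{t\langle x-q,x'-q\rangle}$, where $x,x'\sim p$ are independent and $t$ is the noise variance of the code. The trivial bound on this quantity is $e^{O(tL)}$. A self-bounding argument uses the cap again to give $e^{O(t\Delta+t^2L)}$, which leads to the optimal term $\Delta^2/b$.

**Dynamic Update and Robustness.** A structure that is correct for all queries remains correct during any $\epsilon\tau n$ updates. After that, we rebuild it.

**Roadmap.** Section 2 fixes parameters and tools. Section 3 states the claims that use the cap. Section 4 gives the data structure, and Section 5 makes it robust. Section 6 discusses the lower bound, and Section 7 concludes. Proofs are in the appendix.

## 2 Preliminary

We assume $\epsilon\le10^{-3}$ and prove error $7\epsilon$. Dividing $\epsilon$ by $100$ then gives Theorem 1.2. Set

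$$r:=\sqrt{2L},\qquad R:=(11r)^2,\qquad \Gamma:=\Delta+\sqrt{bL}+6,\qquad m:=\lceil100/(\epsilon\tau)^2\rceil .$$

Points at distance more than $r$ have kernel value below $\epsilon\tau$. Our three key lengths are

$$k_0:=\lceil13\ln(100m)\rceil,\qquad k_1:=\lceil100R\rceil,\qquad k_2:=\lceil2\cdot10^5\,\Gamma^2/b\rceil .$$

The first two lemmas are standard. The second follows the approach of [KOR00].

**Lemma 2.1** (Sampling). Let $Y$ consist of $m$ independent uniform samples from $X$. With probability at least $0.99$, $\sup_q|F_Y(q)-F_X(q)|\le\epsilon\tau$. In this case we call $Y$ *accurate*.

**Lemma 2.2** (First center). Define $H:\mathbb R^d\to\{0,1\}^{k_0}$ by

$$H_i(x):=\lfloor\langle z_i,x\rangle/(10r)+\theta_i\rfloor\bmod2,$$

with independent $z_i\sim N(0,I_d)$ and $\theta_i\sim\mathrm{Unif}[0,1]$. Fix $Y$ and a point $q$ within distance $r$ of $Y$. With probability at least $0.99$, every $x\in Y$ that minimizes the Hamming distance between $H(x)$ and $H(q)$ satisfies $\|x-q\|\le10r$.

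**Definition 2.3** (Sign code). A $(\rho,k)$-code consists of independent $z_1,\dots,z_k\sim N(0,I_{d+1})$. For $u\in\mathbb R^d$ with $\|u\|\le\rho$, let

$$\hat u:=\big(u,\sqrt{\rho^2-\|u\|^2}\big)/\rho .$$

The *key* of $u$ is the vector $\sigma$ with $\sigma_i:=\operatorname{sign}\langle z_i,\hat u\rangle$. A key $\sigma$ *decodes* to the vector $y$ formed by the first $d$ coordinates of $\frac{\rho\sqrt{\pi/2}}{k}\sum_i\sigma_iz_i$. We put

$$t:=\frac{\pi\rho^2}{2k},\qquad \gamma(h):=h-k\ln\Big(2\Phi\big(\sqrt{\pi/2}\,h/k\big)\Big).$$

**Lemma 2.4** (Moments of a sign code). Let $y$ be the decoded key of a fixed $u$. For every $v\in\mathbb R^d$,

$$\mathbb E\,e^{\langle y-u,v\rangle}=e^{t\|v\|^2/2-\gamma(\langle u,v\rangle)},\qquad 0\le\gamma(\langle u,v\rangle)\le\frac{t\langle u,v\rangle^2}{2\rho^2}.$$

## 3 Technical Claims

For a center $c\in\mathbb R^d$, define

$$Y_c:=\{x\in Y:\|x-c\|^2\le R\},\qquad F_c(q):=\frac1m\sum_{x\in Y_c}f(x,q).$$

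We call $(c,q)$ *good* if $Y$ is accurate, $F_Y(q)\ge\tau/100$, and $\|q-c\|\le10r$. For a good pair, $p$ denotes the distribution on $Y_c$ with $p(x)\propto f(x,q)$.

The cap enters the analysis only through the next lemma.

**Lemma 3.1** (Consequences of the cap). If $(c,q)$ is good, then:

1. $F_Y(q)-\epsilon\tau\le F_c(q)\le F_Y(q)$.
2. $\mathbb E_{x\sim p}\,e^{\langle v,x-q\rangle}\le e^{\Gamma+\|v\|^2/2}$ for all $v\in\mathbb R^d$.
3. Every distribution $p'$ on $Y_c$ satisfies $\|\mathbb E_{p'}x-q\|^2\le2\,\mathrm{KL}(p'\|p)+2\Gamma$.

Next, we show that $O(L)$ bits halve the distance to the query.

**Lemma 3.2** (Recentering). Let $(c,q)$ be good, $\|q-c\|\le\rho$ and $\rho^2\ge100\Gamma$. Let $y$ be the decoded key of $q-c$ under a $(\rho,k_1)$-code, and put

$$c':=\frac{\sum_{x\in Y_c}f(x,c+y)\,x}{\sum_{x\in Y_c}f(x,c+y)}.\tag{1}$$

With probability at least $1-2e^{-\rho^2/100}$, we have $\|q-c'\|\le0.43\rho$.

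The variance of the last step rests on the following inequality.

**Lemma 3.3** (Overlap of two samples). Let $w,w'$ be independent copies of a random vector with $\|w\|^2\le R'$ and $\mathbb Ee^{\langle v,w\rangle}\le e^{\Gamma+\|v\|^2/2}$ for all $v$. For $0<s\le1$,

$$\ln\mathbb E\,e^{s\langle w,w'\rangle}\le2s\Gamma+3s^2R'.$$

**Lemma 3.4** (One trial). Let $u:=q-c$ satisfy $\|u\|\le10\sqrt\Gamma$, and let $y$ be its decoded key under a $(10\sqrt\Gamma,k_2)$-code. Define

$$a_x:=\frac1m\exp\Big(\langle y,x-c\rangle-\frac{1+t}2\|x-c\|^2\Big),\qquad W:=\sum_{x\in Y_c}a_x.\tag{2}$$

Draw $x^*\in Y_c$ with probability $a_{x^*}/W$, and set

$$Z:=W\exp\big(-\|u\|^2/2+\gamma(\langle u,x^*-c\rangle)\big),\tag{3}$$

with $Z:=0$ if $Y_c$ is empty. Then $\mathbb EZ=F_c(q)$. If $(c,q)$ is good, then also $\mathbb EZ^2\le e^bF_c(q)^2$.

## 4 Our Data Structures

We first describe one *tree*. Let $\rho_j:=10r\cdot2^{-j}$, let $J$ be the least $j\ge0$ with $\rho_j^2<100\Gamma$, and let $K:=\lceil100e^b/\epsilon^2\rceil$.

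### 4.1 Initialize Part of Data Structure

1. Draw $Y$ and $H$. For each $j<J$, draw a $(\rho_j,k_1)$-code. Draw $K$ *final codes* with parameters $(10\sqrt\Gamma,k_2)$. All draws are independent.
2. For each string in $\{0,1\}^{k_0}$, create a node of level $0$. Its center is a point $x\in Y$ for which $H(x)$ is closest to that string.
3. For each node of level $j<J$ and each key of code $j$, create a child whose center is given by (1). If $Y_c$ is empty, the child keeps the center $c$.
4. For each node of level $J$, each final code and each key, store $W$ from (2) and an independent draw $x^*$.

### 4.2 Query Part of Data Structure

1. Go to the node of level $0$ indexed by $H(q)$.
2. At a node of level $j$ with center $c$, stop and return $\tau$ if $\|q-c\|>\rho_j$. Otherwise, if $j<J$, move to the child indexed by the key of $q-c$ and repeat.
3. At level $J$, look up the key of $q-c$ under each final code, and compute $Z_1,\dots,Z_K$ by (3).
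4. Return $\max\{\tau,\frac1K\sum_iZ_i\}$.

**Lemma 4.1** (Cost of a tree). Given random access to $X$, a tree is built in time and space $d\,e^{O(A)}$. A query takes time $O(\epsilon^{-2}e^b\,dA)$.

**Lemma 4.2** (A fixed query). For each fixed $q$, with probability at least $0.96$ the tree returns a $(1\pm4\epsilon)$-approximation of $\max\{F_X(q),\tau\}$.

### 4.3 Update Part of Data Structure

We keep $X$ in an array, and an update overwrites one entry. After every $\lceil\epsilon\tau n\rceil$ updates, we rebuild all trees with fresh randomness.

## 5 Robustness to Adversary

The full structure holds $\Theta(dL+d\log d+\log(nT/\delta))$ independent trees. It rounds a query to the grid $G:=(\epsilon\tau/\sqrt d)\,\mathbb Z^d$. It then picks $\Theta(\log(T/\delta))$ trees independently at random and returns the median of their answers.

**Lemma 5.1** (From one query to the whole grid). Fix $X$. With probability at least $1-\delta/(4T)$, for every $q\in G$, at least $80\%$ of the trees return an answer as in Lemma 4.2.

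Appendix D deduces Theorem 1.2 from this lemma.

## 6 Lower Bound

**Definition 6.1** (Trial). A *trial* is a public-coin protocol between a query side holding $q$ and a memory side holding $X$. The last bit is sent by the query side and means "accept" or "reject". Bits *sent* and *received* are counted from the query side. The trial has *advantage* $\theta$ if there is a number $p_0$ such that, for every $n$-point $X$ obeying the cap:

- it accepts with probability at least $p_0+\theta$ when $F_X(q)\ge\tau$;
- it accepts with probability at most $p_0$ when $F_X(q)\le\tau/8$.

The memory side may compute anything, so this model allows data-dependent preprocessing and adaptive probes. A procedure making $P$ probes into $S$ cells sends $O(P\log S)$ bits.

**Remark 6.2** (Estimators give trials). Suppose that $Z\ge0$, $\mathbb EZ=F_X(q)$, and $\mathbb EZ^2\le e^bF_X(q)^2$ whenever $F_X(q)\ge\tau$. Accept with probability $\min\{1,Z/(e^b\tau)\}$. Since $\min\{1,z\}\ge z-z^2/4$, the two acceptance probabilities are at least $\frac34e^{-b}$ and at most $\frac18e^{-b}$.

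For one walk down our tree with one final code, the first bound becomes $0.7e^{-b}$ and the second is unchanged. The walk sends $O(A)$ bits and receives $J+2$ points and the number $W$. If the inputs have $\mathrm{poly}(d,L)$ bits per point, these replies can be rounded to $\mathrm{poly}(d,L)$ bits. Indeed, Lemma 3.2 leaves room to move each center by $1$, and $\ln W$ can be clipped to $\pm\mathrm{poly}(L)$ and rounded to within $0.01$.

Hence, for $C\ln(dL)\le b\le\Delta/C$ and $d\ge\Delta^3$, where $C$ is a large constant, our address length is optimal whenever $\Delta^2/b$ is the larger term of $A$. Theorem 1.3 does not cover arbitrary data structures that combine many probes nonlinearly.

## 7 Conclusion

A global density cap lets a query locate itself at a cost of $O(L)$ bits per halving of the distance, in any dimension. Queries near the cap can then be answered in polylogarithmic time and slightly superpolynomial space.

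We do not know whether the factor $\ln(2L/b)$ can be removed. Recentering alone cannot remove it. For the uniform distribution on the ball of radius $3\sqrt d$ in $\mathbb R^d$, the maximum density is $e^{-\Theta(d)}$, and every $q$ with $\|q\|\le\sqrt d$ attains at least $3/4$ of it. Approximating all these queries to within $\rho$ requires $(\sqrt d/\rho)^d$ centers.

---

## Appendix

**Roadmap.** Sections A to D prove the statements of Sections 2 to 5 and Theorem 1.2. Section E proves Theorem 1.3. Section F proves Corollary 1.4.

## A Preliminary

**Proof of Lemma 2.1.** Write $f(x,q)=\langle\phi(x),\phi(q)\rangle$ with unit vectors in a Hilbert space. Let $\phi_X$ and $\phi_Y$ be the averages of $\phi$ over $X$ and $Y$. Then $\sup_q|F_Y(q)-F_X(q)|\le\|\phi_Y-\phi_X\|$ and $\mathbb E\|\phi_Y-\phi_X\|^2\le1/m$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 2.2.** Let $\lambda:=\|x-q\|/(10r)$ and $g\sim N(0,1)$. Then

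$$\Pr[H_i(x)\ne H_i(q)]=\mathbb E\operatorname{dist}(\lambda g,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2\lambda^2/2}}{j^2},$$

where the first step averages over $\theta_i$ and the second uses the Fourier series of the triangle wave.

For $\lambda\le0.1$, this probability is at most $0.1\,\mathbb E|g|\le0.08$. For $\lambda\ge1$, it is at least $(1-e^{-\pi^2/2})/2\ge0.49$. Apply Hoeffding's inequality with deviation $0.2$ to one point within distance $r$ and to all points beyond $10r$. The total failure probability is at most $me^{-0.08k_0}\le0.01$. ∎

**Proof of Lemma 2.4.** Put $\beta:=\langle u,v\rangle/\rho$ and $\theta:=\sqrt{\pi/2}\,\langle u,v\rangle/k$. The variable $\langle\sigma_iz_i,(v,0)\rangle$ has the law of $\beta|g|+\sqrt{\|v\|^2-\beta^2}\,g'$, with $g,g'$ independent standard normals. Since $k\theta\,\mathbb E|g|=\langle u,v\rangle$,

$$\ln\mathbb Ee^{\langle y-u,v\rangle}=\frac t2(\|v\|^2-\beta^2)+k\ln\mathbb Ee^{\theta(|g|-\mathbb E|g|)}.$$

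The identity in the lemma follows from $\mathbb Ee^{\theta|g|}=2e^{\theta^2/2}\Phi(\theta)$ and $k\theta^2=t\beta^2$.

The last term of the display is at least $0$ by Jensen's inequality. It is at most $k\theta^2/2=t\beta^2/2$ by Gaussian concentration for the $1$-Lipschitz function $|g|$. These give the two bounds on $\gamma$. ∎

## B Technical Claims

**Proof of Lemma 3.1.**

**Part 1.** The set $Y_c$ contains every point of $Y$ within distance $r$ of $q$. The other points contribute at most $\epsilon\tau$.

**Part 2.** By Part 1, $F_c(q)\ge\tau/200$. By accuracy and the cap, $F_c\le F_Y\le2f_{\mathsf{KDE}}$ everywhere. Hence

$$\mathbb E_pe^{\langle v,x-q\rangle}=e^{\|v\|^2/2}\,\frac{F_c(q+v)}{F_c(q)}\le400\,e^{\Delta+\|v\|^2/2}\le e^{\Gamma+\|v\|^2/2},$$

where the first step completes the square and the last uses $400\le e^6$.

**Part 3.** Let $v:=\mathbb E_{p'}x-q$. Then

$$\|v\|^2=\mathbb E_{p'}\langle v,x-q\rangle\le\mathrm{KL}(p'\|p)+\ln\mathbb E_pe^{\langle v,x-q\rangle}\le\mathrm{KL}(p'\|p)+\Gamma+\|v\|^2/2,$$

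where the second step is the Gibbs variational inequality and the third is Part 2. ∎

**Proof of Lemma 3.2.** Let $\xi:=y-(q-c)$ and $\Lambda(s):=\ln\mathbb E_{x\sim p}e^{s\langle\xi,x-c\rangle}$. The point $c'$ is the mean of the distribution $p'(x)\propto p(x)e^{\langle\xi,x-c\rangle}$. We have

$$\mathrm{KL}(p'\|p)=\Lambda'(1)-\Lambda(1)\le\Lambda(2)-2\Lambda(1)\le\Lambda(2)+2\Lambda(-1),$$

where both inequalities follow from the convexity of $\Lambda$, the second together with $\Lambda(0)=0$.

By Lemma 2.4, $\mathbb Ee^{\Lambda(s)}\le e^{s^2tR/2}$. Put $\lambda:=\rho^2/100$. By Markov's inequality, with probability at least $1-2e^{-\lambda}$,

$$\Lambda(2)\le2tR+\lambda\qquad\text{and}\qquad\Lambda(-1)\le tR/2+\lambda .$$

On this event,

$$\|c'-q\|^2\le6tR+6\lambda+2\Gamma\le(0.1+0.06+0.02)\rho^2\le(0.43\rho)^2,$$

where the first step is Lemma 3.1(3), and the second uses $k_1\ge100R$ and $\rho^2\ge100\Gamma$. ∎

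**Proof of Lemma 3.3.** First let $s=1/\ell$ with $\ell$ odd. Put $k:=\ell+1$ and $B:=\mathbb Ee^{s\langle w,w'\rangle}<\infty$. For independent copies $w_0,\dots,w_k$,

$$
\begin{aligned}
B^k&\le\mathbb E\exp\Big(s\Big\langle\sum_{i=1}^kw_i,\,w_0\Big\rangle\Big)\\
&\le e^\Gamma\,\mathbb E\exp\Big(\frac{s^2}2\Big\|\sum_{i=1}^kw_i\Big\|^2\Big)\\
&\le e^{\Gamma+s^2kR'/2}\,\mathbb E\exp\Big(s^2\sum_{1\le i<j\le k}\langle w_i,w_j\rangle\Big),
\end{aligned}
$$

where the first step is Jensen's inequality in $w_0$, the second applies the hypothesis to $w_0$, and the third uses $\|w_i\|^2\le R'$.

Since $k$ is even, the complete graph on $k$ vertices splits into $\ell$ perfect matchings $M$. As in Hoeffding's treatment of U-statistics, Hölder's inequality bounds the last expectation by

$$\prod_M\Big(\mathbb E\exp\Big(\ell s^2\sum_{ij\in M}\langle w_i,w_j\rangle\Big)\Big)^{1/\ell}=B^{k/2}.$$

The equality holds because $\ell s^2=s$ and the $k/2$ terms of a matching are independent. Cancelling $B^{k/2}$ gives

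$$\ln B\le2\Gamma/k+s^2R'\le2s\Gamma+s^2R' .$$

For general $s$, let $\ell$ be the largest odd integer with $\ell\le1/s$, and put $s':=1/\ell\in[s,3s]$. Jensen's inequality gives

$$\ln\mathbb Ee^{s\langle w,w'\rangle}\le\frac s{s'}\,(2s'\Gamma+s'^2R')\le2s\Gamma+3s^2R'.\qquad∎$$

**Proof of Lemma 3.4.** Write $\bar x:=x-c$ and $\rho:=10\sqrt\Gamma$. The choice of $k_2$ and the bound $b\le\Gamma$ give

$$t\le\frac b{1000\,\Gamma}\le10^{-3}.\tag{4}$$

**Unbiasedness.** We have $\mathbb E[Z\mid y]=\sum_xa_xe^{-\|u\|^2/2+\gamma(\langle u,\bar x\rangle)}$. By Lemma 2.4, the term of $x$ has expectation

$$\tfrac1m\,e^{\langle u,\bar x\rangle-\|\bar x\|^2/2-\|u\|^2/2}=\tfrac1m f(x,q).$$

**Second moment.** We have $\mathbb E[Z^2\mid y]=\sum_{x,x'}a_xa_{x'}e^{-\|u\|^2+2\gamma(\langle u,\bar x\rangle)}$. Apply Lemma 2.4 with $v=\bar x+\bar x'$, and use both bounds on $\gamma$. This gives

$$\frac{\mathbb EZ^2}{F_c(q)^2}\le\mathbb E_{x,x'\sim p}\exp\Big(t\langle\bar x,\bar x'\rangle+\frac{t\langle u,\bar x\rangle^2}{\rho^2}\Big).\tag{5}$$

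Let $w:=x-q$ and $w':=x'-q$, so that $\bar x=w+u$. Let $h,h'$ be the components of $w,w'$ along $u$, or along any fixed direction if $u=0$. Then

$$\langle\bar x,\bar x'\rangle\le\langle w,w'\rangle+\tfrac12(h^2+h'^2)+2\rho^2,\qquad\frac{\langle u,\bar x\rangle^2}{\rho^2}\le2h^2+2\rho^2 .$$

By Cauchy–Schwarz and independence, (5) is at most

$$e^{4t\rho^2}\,\big(\mathbb Ee^{2t\langle w,w'\rangle}\big)^{1/2}\;\mathbb Ee^{6th^2}.$$

For the last factor, let $g\sim N(0,1)$ be independent of $h$. Lemma 3.1(2) gives

$$\mathbb Ee^{h^2/4}=\mathbb Ee^{gh/\sqrt2}\le e^\Gamma\,\mathbb Ee^{g^2/4}=\sqrt2\,e^\Gamma\le e^{2\Gamma}.$$

Since $24t\le1$, Jensen's inequality gives $\mathbb Ee^{6th^2}\le e^{48t\Gamma}$.

For the middle factor, apply Lemma 3.3 with $R'=(21r)^2=882L$. Altogether,

$$\ln\frac{\mathbb EZ^2}{F_c(q)^2}\le400t\Gamma+(2t\Gamma+5292t^2L)+48t\Gamma\le0.45b+0.006\,\frac{b^2L}{\Gamma^2}\le b,$$

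where the second step follows from (4) and the last from $\Gamma^2\ge bL$. ∎

## C Our Data Structures

**Proof of Lemma 4.1.** Since $\rho_0^2=200L$ and $\Gamma\ge\sqrt{bL}$, we have $J=O(\ln(2L/b))$. Also $k_0,k_1=O(L)$ and $k_2=O(L+\Delta^2/b)$. Thus

$$k_0+Jk_1+k_2=O(A).$$

The tree has $O(K2^{k_0+Jk_1+k_2})$ entries. Each is computed in time $d\cdot\mathrm{poly}(m,A)$, and $K,m=e^{O(L)}$. A query computes $O(k_0+Jk_1+Kk_2)$ inner products. ∎

**Proof of Lemma 4.2.** Condition on an accurate $Y$, which costs probability $0.01$.

**Case 1: $F_Y(q)<\tau/100$.** Then $F_X(q)\le\tau$, so the correct answer is $\tau$. If the walk stops early, it returns $\tau$. Otherwise, whichever node it reaches, $Z_i\ge0$ and $\mathbb EZ_i=F_c(q)<\tau/100$. By Markov's inequality, the output is $\tau$ with probability at least $0.99$.

**Case 2: $F_Y(q)\ge\tau/100$.** Since $\tau/100>\epsilon\tau$, some point of $Y$ lies within distance $r$ of $q$. By Lemma 2.2, the first center is within $\rho_0$ of $q$, except with probability $0.01$.

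Code $j$ is independent of the center reached at level $j$. So Lemma 3.2 applies inductively, and the center at level $j$ is within $\rho_j$ of $q$ for all $j\le J$, except with probability

$$\sum_{j<J}2e^{-\rho_j^2/100}\le\sum_{i\ge0}2e^{-4^i\Gamma}\le0.01 .$$

Condition on the last center $c$. The $Z_i$ are independent. By Lemma 3.4 and Chebyshev's inequality, their average is $(1\pm\epsilon)F_c(q)$ except with probability $e^b/(K\epsilon^2)\le0.01$.

Since $|F_c(q)-F_X(q)|\le2\epsilon\tau$, the average is within $\epsilon F_X(q)+3\epsilon\tau$ of $F_X(q)$. Taking the maximum with $\tau$ does not increase the error. ∎

## D Adversary

**Proof of Lemma 5.1.** If $q$ is farther than $10r$ from $X$, then every tree stops at level $0$ and correctly returns $\tau$. At most $n(1+20r\sqrt d/(\epsilon\tau))^d$ grid points remain. For each of them, Lemma 4.2 and Hoeffding's inequality make the failure probability exponentially small in the number of trees. A union bound finishes the proof. ∎

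**Proof of Theorem 1.2.** There are at most $T+1$ builds. The dataset of each build is determined before its coins are tossed. So the event of Lemma 5.1 holds for all builds with probability at least $1-\delta/2$.

Each query is chosen before its trees are sampled. If the current build satisfies Lemma 5.1, the median therefore fails with probability at most $\delta/(2T)$.

The function $F_X$ is $1$-Lipschitz, so rounding the query changes it by at most $\epsilon\tau$. Each update changes it by at most $1/n$ everywhere, and fewer than $\epsilon\tau n$ updates have occurred since the last build. The total error is at most $7\epsilon\max\{F_X(q),\tau\}$.

The costs follow from Lemma 4.1. Amortizing a rebuild over $\lceil\epsilon\tau n\rceil$ updates introduces a factor $1/(\epsilon\tau)=e^L$, which is absorbed into $S$. ∎

## E Lower Bound

Let $T_\alpha$ be the noise operator with correlation $\alpha$ on $\{\pm1\}^d$ with the uniform measure. We use the Bonami–Beckner inequality: $\|T_\alpha g\|_2\le\|g\|_{1+\alpha^2}$ for $\alpha\in[0,1]$.

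**Proof of Theorem 1.3.** We take $c$ small, so that $\Delta\ge1/c$ is large.

**Part 1: the instances.** Put

$$N:=\lceil e^{30b}\rceil,\qquad n:=\lceil2N/f_{\mathsf{KDE}}\rceil,\qquad\rho^2:=\ln\frac{100N}{n\tau},\qquad\alpha:=\frac{\ln N+6}{\rho^2}.$$

Then $\Delta\le\rho^2\le\Delta+4$ and $\alpha\le37b/\Delta<1$.

The query and the points $x_1,\dots,x_N$ lie in the cube $(\rho/\sqrt d)\{\pm1\}^d$. The other $n-N$ points are fixed, far from the cube and from each other. We space them so that their kernel sum is at most $2$ everywhere and at most $\tau/100$ on the cube. The cap holds because $F_X\le(N+2)/n\le f_{\mathsf{KDE}}$. On the cube, the first $N$ points contribute

$$\frac\tau{100}\cdot\frac1N\sum_{i\le N}e^{\langle x_i,q\rangle}$$

to $F_X(q)$.

Under the distribution $P_0$, the points $q,x_1,\dots,x_N$ are independent and uniform. Under $P_1$, the $x_i$ are independent and uniform, and $q$ is an $\alpha$-correlated copy of $x_I$ for a uniform index $I$.

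- If $\langle x_i,q\rangle\le1$ for all $i\le N$, then $F_X(q)\le\tau/8$.
- If $\langle x_I,q\rangle\ge\alpha\rho^2-1$, then $F_X(q)\ge e^5\tau/100\ge\tau$.

By Hoeffding's inequality, the first condition fails under $P_0$, and the second under $P_1$, with probability at most

$$Ne^{-d/(2\rho^4)}\le Ne^{-\Delta/3}\le0.1e^{-b}.$$

So we can fix the coins of the trial so that its transcripts under $P_0$ and $P_1$ have total variation distance at least $0.8e^{-b}$.

**Part 2: large rectangles.** Suppose that the trial sends at most $a$ bits. Each transcript corresponds to a rectangle $U\times V$, where $U$ is a set of queries and $V$ is a set of tuples $(x_1,\dots,x_N)$. Let $\mu$ denote uniform measure. Call the rectangle *large* if

$$\mu(U)\ge e^{-a-b-3}\qquad\text{and}\qquad\mu(V)\ge e^{-e^b-b-3}.$$

For a fixed dataset, the queries are partitioned into at most $2^a$ sets $U$. For a fixed query, the datasets are partitioned into at most $2^{e^b}$ sets $V$. Hence the rectangles that are not large have $P_0$-probability at most $2e^{-b-3}\le0.1e^{-b}$.

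**Part 3: one large rectangle.** Let $g:=\mathbf 1_U/\mu(U)$. Let $h$ be the density of $x_I$, with respect to $\mu$, when the tuple is uniform in $V$. Superadditivity and convexity of relative entropy give

$$\mathrm{KL}(h\mu\|\mu)\le\frac{\ln(1/\mu(V))}N\le\frac{3e^b}N .$$

By Pinsker's inequality and $0\le(1-h)_+\le1$,

$$\|(1-h)_+\|_2\le(1.5e^b/N)^{1/4}\le e^{-7b}.$$

Therefore

$$\frac{P_1(U\times V)}{P_0(U\times V)}=\mathbb E_\mu[h\cdot T_\alpha g]\ge1-\|T_\alpha g\|_2\,\|(1-h)_+\|_2\ge1-e^{\alpha^2(a+b+3)-7b},$$

where the second step uses $T_\alpha g\ge0$, $\mathbb E\,T_\alpha g=1$ and Cauchy–Schwarz, and the last uses Bonami–Beckner with $\|g\|_{1+\alpha^2}\le\mu(U)^{-\alpha^2}$.

**Putting it all together.** The total variation distance is the sum of $(P_0-P_1)_+$ over the rectangles. Thus

$$0.8e^{-b}\le0.1e^{-b}+e^{\alpha^2(a+b+3)-7b},$$

which forces $\alpha^2(a+b+3)\ge5b$. For small $c$, we conclude that

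$$a\ge\frac{5\Delta^2}{37^2\,b}-4b\ge\frac{c\Delta^2}b.\qquad∎$$

## F Other Kernels

**Proof of Corollary 1.4.** Let $G_v$ be the KDE of $X$ for the kernel $e^{-s(v)\|x-q\|^2/2}$. After rescaling the points, this is a Gaussian KDE. It is nonincreasing in $v$, and $F_X=\int_0^1G_v\,dv$. Hence $vG_v\le F_X\le f_{\mathsf{KDE}}$, so every scale inherits a cap.

Put $v_j:=(1-\epsilon)^j$ and $I:=\lceil L/\epsilon\rceil$, so that $v_I\le\epsilon\tau$. Comparing $G_{v_j}$ with $G_v$ on the two intervals adjacent to $v_j$ gives

$$F_X-\epsilon\tau\le\sum_{j=1}^I(v_{j-1}-v_j)\,G_{v_j}\le\frac{F_X}{1-\epsilon}.$$

Apply Theorem 1.2 to $G_{v_j}$ with cap $\min\{1,f_{\mathsf{KDE}}/v_j\}$, threshold $\tau_j:=\min\{1,\epsilon\tau/(Lv_j)\}$ and failure probability $\delta/I$. Its parameters satisfy

$$L_j\le3L,\qquad\Delta_j\le\min\{L_j,\ \Delta+\ln(L/\epsilon)\}.$$

With $b_j:=\min\{b,L_j\}$, its costs are within the stated bounds.

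Since $\sum_j(v_{j-1}-v_j)\tau_j=O(\epsilon\tau)$, the weighted sum of the answers is within $O(\epsilon)\max\{F_X(q),\tau\}$ of $F_X(q)$. Return its maximum with $\tau$, and rescale $\epsilon$. ∎

## References

- **[AIP06]** A. Andoni, P. Indyk, M. Pătraşcu. On the optimality of the dimensionality reduction method. FOCS 2006.
- **[BCIS18]** A. Backurs, M. Charikar, P. Indyk, P. Siminelakis. Efficient density evaluation for smooth kernels. FOCS 2018.
- **[BFN+17]** R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. IEEE Trans. Inf. Theory, 2017.
- **[BIW19]** A. Backurs, P. Indyk, T. Wagner. Space and time efficient kernel density estimation in high dimensions. NeurIPS 2019.
- **[CKNS20]** M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS 2020.
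- **[CLD+21]** K. Choromanski et al. Rethinking attention with Performers. ICLR 2021.
- **[CN20]** Y. Cherapanamjeri, J. Nelson. On adaptive distance estimation. NeurIPS 2020.
- **[CS17]** M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS 2017.
- **[KOR00]** E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput., 2000.
- **[LLM+21]** J. Lee, J. Li, C. Musco, J. Phillips, W. M. Tai. Finding an approximate mode of a kernel density estimate. ESA 2021.
- **[LMS25]** S. Laenen, P. Macgregor, H. Sun. Dynamic similarity graph construction with kernel density estimation. ICML 2025.
- **[LSX+22]** J. Liang, Z. Song, Z. Xu, J. Yin, D. Zhuo. Dynamic maintenance of kernel density estimation data structure: from practice to theory. arXiv, 2022.
- **[MSW26]** S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.
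- **[PTW10]** R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.
- **[TS25]** Faster kernel density estimation via hashing based time–space tradeoffs. Manuscript, 2025. Exponents quoted from memory; no proof here depends on them.
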